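# Weight Decay Can Make the Weights Explode: Schedules and Alignment in Nonconvex SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay is meant to keep the weights small. We ask whether it still does so when the ratio of the decay rate to the learning rate changes during training, as it does for a fixed decay factor under a cyclic learning rate. For nonconvex losses it need not. On a smooth planar loss with quadratic growth, a slow oscillation of this ratio makes the weights grow exponentially, even without noise and with arbitrarily small steps. We determine the exact worst-case growth exponent of every smooth positive cyclic schedule in the limit of small steps and long cycles. It depends on the gradient–weight alignment $\delta$ of Sun et al. If alignment is unrestricted, the exponent vanishes only for decay proportional to the learning rate. If the ratio varies by a factor $\kappa$, the sharp stability threshold is $\delta=2\kappa^{1/4}/(1+\sqrt\kappa)$. For decay rates at most $c/t$, the loss can blow up once $c>4$ and the gradient once $c>8$. Both constants are sharp for small steps.

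## 1. Introduction

We consider the training problem

$$\min_{w\in\mathbb R^d} f_S(w):=\frac1n\sum_{i=1}^n f(w;\xi_i),$$

where $S=\{\xi_1,\dots,\xi_n\}$ is the dataset and the loss is smooth but possibly nonconvex. It is usually solved by Stochastic Gradient Descent with Weight decay (SGDW), with hyperparameters that follow a schedule.

### 1.1. SGD with Scheduled Weight Decay

> **Algorithm 1** SGDW with a schedule
>
> **Require:** $\gamma_t>0$, $0\le\alpha_t\le1$, initial point $w^0$
>
> **for** $t=0,1,\dots$
>
> step 1: draw $i_t$ uniformly from $\{1,\dots,n\}$ and set $g^t=\nabla f(w^t;\xi_{i_t})$
>
> step 2: set $w^{t+1}=\alpha_tw^t-\gamma_tg^t$
>
> **end for**

We call $\lambda_t:=(1-\alpha_t)/\gamma_t$ the *decay ratio*. Three rules are in use: a fixed factor $\alpha_t=\alpha$ [7], decoupled decay $1-\alpha_t\propto\gamma_t$ [11], and scaled decay $1-\alpha_t\propto\gamma_t^2$ [1, 4]. They coincide for a constant learning rate. When the learning rate varies, only the second keeps $\lambda_t$ constant.

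Sun et al. [15] analyze constant hyperparameters without assuming bounded gradients, and they regard a fixed factor as acceptable for SGD. Their bounds for large decay depend on the alignment

$$\delta_T:=\max_{t\le T}\frac{|\langle\nabla f_S(w^t),w^t\rangle|}{\|\nabla f_S(w^t)\|\,\|w^t\|},\qquad \tfrac00:=0 .$$

This suggests a question that, to our knowledge, has not been asked: *when the decay ratio varies, can weight decay itself drive the weights to infinity, and how much alignment does that take?*

### 1.2. Our Contributions

- We construct one loss on $\mathbb R^2$ on which SGDW diverges under every small-step schedule whose ratio is bounded and keeps swinging slowly between two given levels (Theorem 1).
- We find the exact worst-case growth exponent of a cyclic schedule at every alignment level (Theorem 2). With unrestricted alignment, only decoupled decay has exponent zero (Corollary 1).
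- We find the alignment threshold below which all small-step schedules with a given range of ratios are stable (Theorem 3).
- We determine the worst-case convergence exponent over all schedules with $1-\alpha_t\le c/(t+t_0)$, without assuming bounded gradients, bounded iterates or monotonicity (Theorem 4).

**Notations.** The Euclidean norm is $\|\cdot\|$, and $[x]_+=\max\{x,0\}$. Expectation given the history up to $w^t$ is $\mathbb E_t$. We write $x\asymp y$ if $x=\mathcal O(y)$ and $y=\mathcal O(x)$. An *instance* consists of the sample losses and $w^0$. It is *noiseless* if all sample losses coincide. Proofs are in the appendices.

## 2. Additional Related Works

**Weight Decay Schedules.** The closest result is due to Xie et al. [16, Theorem 1]. They show that with a fixed factor and a learning rate that keeps changing, gradient descent cannot settle at a nonzero stationary point. That statement leaves open whether the iterates stay bounded. Apte [1] proves stationarity for scaled decay with Robbins–Monro steps, assuming bounded iterates in the nonconvex case. For convex gradient flows, vanishing regularization with infinite integral gives convergence without monotonicity, whereas for general monotone operators an oscillating parameter can prevent convergence [3]. Other work studies how weight decay interacts with the edge of stability [13] or with normalization [9]. Our examples involve neither.

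**Ratchets and Worst-Case Constructions.** It is classical that switching between stable systems can cause instability [10]. Theorem 1 borrows the principle of a pulsating ratchet from physics [12]. The potential in Lemma 1 is related to the Riccati method of oscillation theory [8], and the constant in Theorem 3 comes from the extremal case of Kantorovich's inequality. Prescribing a trajectory and then interpolating a loss is a standard route to lower bounds [5]. We use the extension formula of [2], which builds on [6].

## 3. Weight Decay Does Not Bound the Weights

### 3.1. Assumptions

**Assumption 1** *The loss $f_S$ is nonnegative and $\nabla f_S$ is $L$-Lipschitz.*

**Assumption 2** *For all $w$, $\frac1n\sum_i\|\nabla f(w;\xi_i)-\nabla f_S(w)\|^2\le\sigma^2$.*

### 3.2. Main Divergence Result

Given $\lambda_-<\lambda_+$ and $\bar\tau>0$, a *swing* is an interval of iterations containing two blocks of consecutive steps, each with $\sum\gamma_t\ge\bar\tau$. We require $\lambda_t\le\lambda_-$ on one block and $\lambda_t\ge\lambda_+$ on the other.

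**Theorem 1** *Let $0\le\lambda_-<\lambda_+\le\Lambda$. There are constants $C,\bar\tau>0$, an unbounded open set $U\subset\mathbb R^2$, and a loss $f$ with Lipschitz gradient and $\|w\|^2/C\le f(w)\le C\|w\|^2$, with the following property. Suppose that $f_S=f$, Assumption 2 holds, $w^0\in U$ and $\|w^0\|\ge C\sigma\sqrt n$. For every schedule with $\gamma_t\le1/C$ and $\lambda_t\in[0,\Lambda]$, and every sequence of samples,*

$$\|w^T\|\ge C^{-1}e^{J/C}\|w^0\|$$

*whenever the first $T$ steps contain $J$ disjoint swings.*

The loss does not depend on the learning rates or on the timing of the swings. The bound holds pathwise, so it covers random and adaptive schedules. On the same loss, noiseless SGDW with small steps is bounded for every constant ratio $\lambda\in[0,\Lambda]$, because it decreases $f+\frac\lambda2\|\cdot\|^2$.

Informally, the iterate moves along a winding valley. While the ratio is low, it slides outward and gives up about $\lambda_-$ units of loss per unit of $\|w\|^2/2$. While the ratio is high, it is pulled inward and uphill, and gains up to $\lambda_+$ units. The surplus is reinvested in the next swing.

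Nonconvexity is essential. If $f_S$ is convex with minimizer $w^*$, there is no noise, and $\gamma_tL\le2\alpha_t$, then nonexpansiveness of gradient steps gives $\|w^{t+1}-w^*\|\le\alpha_t\|w^t-w^*\|+(1-\alpha_t)\|w^*\|$.

## 4. Alignment Determines the Growth Rate

### 4.1. Setup for Growth Analysis

From now on schedules are deterministic. Fix $\delta\in(0,1]$. The next assumption always holds when $\delta=1$.

**Assumption 3** *Almost surely, $\delta_T\le\delta$ for all $T$.*

For $0\le\varepsilon\le\frac12$, define

$$\Psi_\varepsilon(\lambda,\mu):=\frac{\delta^2(\mu+(1-2\varepsilon)\lambda)^2}{2(1-\varepsilon)}-2\lambda(\mu-\varepsilon\lambda).$$

Our upper bounds use a regularized loss whose coefficient $\mu_t$ may differ from $\lambda_t$.

**Lemma 1** *Let Assumptions 1 and 2 hold, and let $\mu_t>0$ satisfy $\gamma_t(L+\mu_{t+1})\le\varepsilon\le\frac12$. Put*

$$V_t=f_S(w^t)+\frac{\mu_t}2\|w^t\|^2,\quad G^t=\nabla f_S(w^t)+\lambda_tw^t,\quad D_t=\frac{[\mu_{t+1}-\mu_t+\gamma_t\Psi_\varepsilon(\lambda_t,\mu_{t+1})]_+}{\mu_t}.$$

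*At any step where $|\langle\nabla f_S(w^t),w^t\rangle|\le\delta\|\nabla f_S(w^t)\|\|w^t\|$,*

$$\mathbb E_tV_{t+1}\le(1+D_t)V_t-\frac{\varepsilon\gamma_t}2\|G^t\|^2+\frac{(L+\mu_{t+1})\gamma_t^2\sigma^2}2. \tag{1}$$

For $\delta=1$ we have $\Psi_\varepsilon=(\mu-\lambda)^2/(2-2\varepsilon)$. If $\lambda_t$ is positive and nonincreasing, the choice $\mu_0=\lambda_0$, $\mu_{t+1}=\lambda_t$ therefore gives $D_t=0$.

### 4.2. Main Results for Cyclic Schedules

A *profile* is a pair $(b,\ell)$ of positive, $1$-periodic $C^1$ functions. With $N$ steps per cycle, it defines the schedule

$$\gamma_t=b(t/N)/N,\qquad \lambda_t=\ell(t/N). \tag{2}$$

Multiplying the loss by a constant and dividing $\gamma_t$ by it leaves the iterates unchanged. So in this normalization $L$ measures the length of a cycle and $L/N$ the size of a step. Define

$$\chi_\delta:=\inf_\mu\int_0^1\Big[\frac{\mu'}\mu+b\Big(\frac{\delta^2(\ell+\mu)^2}{2\mu}-2\ell\Big)\Big]_+d\tau, \tag{3}$$

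where $\mu$ ranges over positive, $1$-periodic $C^1$ functions.

**Theorem 2** *Fix a profile and use the schedule (2).*

*(i) For every $\beta>\chi_\delta$ and $L>0$ there is $N_0$ such that, for $N\ge N_0$, every instance satisfying Assumptions 1–3 has*

$$\mathbb E\big[f_S(w^t)+\|w^t\|^2\big]=\mathcal O(e^{\beta t/N})\quad\text{as }t\to\infty .$$

*(ii) For every $0<\beta<\chi_\delta$ there are $L,C,N_0$ such that, for each $N\ge N_0$, some noiseless instance on $\mathbb R^3$ satisfies Assumptions 1–3, has $f_S(w)\ge\|w\|^2/C$ everywhere, and has*

$$\min\big\{f_S(w^t),\ \|w^t\|^2,\ \|\nabla f_S(w^t)\|^2\big\}\ge e^{\beta t/N}/C\quad\text{for all }t.$$

Thus $\chi_\delta$ is the exact growth exponent per cycle. In (ii), $L$ does not depend on $N$, so the growth persists as $\gamma_tL\to0$.

**Corollary 1** *Let $A=\int_0^1b\ell$ and $Q=\big(\int_0^1b\int_0^1b\ell^2\big)^{1/2}$. Then*

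$$\frac{Q-A}{1+Q/2}\le\chi_1\le Q-A .$$

*In particular, $\chi_1=0$ if and only if the decay ratio $\ell$ is constant.*

The rule $1-\alpha_t\propto\gamma_t^s$ has $\ell\propto b^{s-1}$. For any nonconstant learning-rate profile, it is therefore unstable in the worst case unless $s=1$. For example, take a fixed factor with total decay $A=1$ per cycle, and a sinusoidal learning rate whose maximum is ten times its minimum. Then $Q=(121/40)^{1/4}$ and $0.19<\chi_1<0.32$.

Weak alignment restores stability, up to a sharp threshold.

**Theorem 3** *Let $0<\lambda_-<\lambda_+$, $\kappa=\lambda_+/\lambda_-$, and*

$$\delta^*=\frac{2\kappa^{1/4}}{1+\sqrt\kappa}.$$

*(i) If $\delta<\delta^*$, there is $\bar\gamma=\bar\gamma(L,\delta,\lambda_\pm)>0$ such that, under Assumptions 1–3, every schedule with $\gamma_t\le\bar\gamma$ and $\lambda_t\in[\lambda_-,\lambda_+]$ has $\sup_t\mathbb E\|w^t\|^2<\infty$. The alignment bound is needed only at iterates outside some fixed ball.*

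*(ii) If $\delta>\delta^*$, some profile with $\lambda_-\le\ell\le\lambda_+$ has $\chi_\delta>0$.*

For $\kappa=10$ and $\kappa=100$, the thresholds are about $0.85$ and $0.57$.

## 5. Extension to Vanishing Decay

One might expect any decay rate that tends to zero to preserve convergence for the unregularized loss. Consider a constant learning rate $\gamma$ and arbitrary decay rates subject to

$$0\le1-\alpha_t\le\frac c{t+t_0}. \tag{4}$$

Set

$$p:=\frac{c\,\delta^4}{4(2-\delta^2)}-1,\qquad \Delta:=f_S(w^0)+\frac{\|w^0\|^2}{\gamma t_0}.$$

**Theorem 4** *In each part, $C$ depends only on $c,\delta,q$.*

*(i) Let $q\in[0,1)$ and $q>p$. If Assumptions 1–3 and (4) hold, $\gamma L\le1/C$ and $T\ge t_0\ge C/(\gamma L)$, then*

$$\mathbb Ef_S(w^T)+\gamma\sum_{t=T}^{2T-1}\mathbb E\|\nabla f_S(w^t)\|^2\le C\Big(\big(T/t_0\big)^q\Delta+L\gamma^2\sigma^2T\Big).$$

*(ii) Let $0<q<p$, $\gamma L\le1$ and $t_0\ge C/(\gamma L)$. There are a schedule obeying (4) and a noiseless instance on $\mathbb R^3$, satisfying Assumptions 1–3 and $\Delta>0$, such that for all $T\ge t_0$,*

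$$\min\big\{f_S(w^T),\ \gamma T\|\nabla f_S(w^T)\|^2\big\}\ge\big(T/t_0\big)^q\Delta/C .$$

For $\delta=1$ we have $p=c/4-1$. Without noise, the worst case is as follows. The exponents in the middle row are exact in the limit $\gamma L\to0$.

| Range | Loss | Squared gradient, averaged over $[T,2T)$ |
|---|---|---|
| $c<4$ | bounded | $\mathcal O(1/T)$ |
| $4<c<8$ | $T^{c/4-1}$ | $T^{c/4-2}$ |
| $c>8$ | tends to infinity | tends to infinity |

With noise, the choices $c<4$, $\gamma=T^{-1/2}$ and $t_0\asymp\sqrt T$ give the usual $\mathcal O(T^{-1/2})$ rate for the averaged squared gradient. This covers the range $1-\alpha\le1/(2T)$ of [15]. It also allows non-monotone schedules with cumulative decay of order $\log T$.

## 6. Comparison with Sign-Based Algorithms

SignSGDW [15] replaces $g^t$ by the sign of a momentum vector. If $\lambda_t\ge\lambda_->0$, the usual estimate

$$\|w^{t+1}\|_\infty\le\alpha_t\|w^t\|_\infty+(1-\alpha_t)/\lambda_-$$

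gives $\|w^t\|_\infty\le\max\{\|w^0\|_\infty,1/\lambda_-\}$. So SignSGDW stays bounded under the cyclic schedules on which SGDW explodes. The same estimate applies to SGDW when gradients are uniformly bounded, which is why analyses under that assumption cannot detect the exponential growth.

## 7. Conclusion

A varying decay ratio can feed energy into nonconvex SGD, and gradient–weight alignment limits how fast. Formula (3) gives the exact rate and singles out decoupled decay. These are worst-case results on constructed losses, and we do not claim that neural networks attain them. The exact exponent for fixed finite $L$ and $N$ remains open.

## Appendix A. Proof of Theorem 1

**The valley.** Let $\bar\lambda=(\lambda_++\lambda_-)/2$, $\nu=(\lambda_+-\lambda_-)/2$ and $a=\nu/(13e^6\bar\lambda)<\frac14$. Define

$$R(\theta)=a\theta+\sin\theta,\qquad \psi(\theta)=\bar\lambda e^{3+2a\sin2\theta-2\sin\theta},\qquad \phi=(\psi-\bar\lambda)/2>0 .$$

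Differentiation gives

$$F(\theta,\lambda):=-\phi'-R'(2\phi+\lambda)=a\psi\,(1-4\cos^2\theta)+(\bar\lambda-\lambda)R' .$$

Call the zeros of $R'=a+\cos\theta$ *gates*. There are two in each period. We have $F>0$ in two situations:

- (a) $\theta$ is a gate and $\lambda$ is arbitrary.
- (b) $R'(\theta)\ge0$ and $\lambda\le\lambda_-$, or $R'(\theta)\le0$ and $\lambda\ge\lambda_+$.

In (a), $F=a\psi(1-4a^2)$. In (b), $F\ge a\psi(1-4\cos^2\theta)+\nu|R'|$. This is positive if $|\cos\theta|<\frac12$, and otherwise it is at least $\nu/4-3ae^6\bar\lambda>0$. By compactness there is $\eta\in(0,1)$ such that $F(\theta,\lambda)\ge2\eta$ whenever $\lambda\in[0,\Lambda]$ and $\theta$ is within $\eta$ of a point satisfying (a) or (b) for that $\lambda$.

**The loss.** Identify $\mathbb R^2$ with $\mathbb C$, and write $w=e^{\rho+i\theta}$ and $y=\rho-R(\theta)$. For a large constant $K$, put

$$f(w)=e^{2\rho}W,\qquad W=\phi(\theta)+Ka^2\big(1-\cos(y/a)\big),\qquad f(0)=0 .$$

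Adding $2\pi$ to $\theta$ subtracts $2\pi a$ from $y$, so $f$ is well defined. Its gradient is $\nabla f=w\,(2W+W_\rho+iW_\theta)$. The function $W$ lies between positive constants and has bounded first and second derivatives. Hence $f\asymp\|w\|^2$, the Hessian is bounded off the origin, and $\nabla f$ is Lipschitz.

Let $B=1+\max_{\theta,\,\lambda\in[0,\Lambda]}|\lambda+2\phi-R'\phi'|$ and $U=\{e^{\rho+i\theta}:|y|<B/K\}$. Below, implied constants do not depend on $K$.

**One step.** Suppose that $|y|\le B/K$, $\gamma\le1/(3K)$, and the gradient noise has norm at most $\|w\|/K$. The next iterate is $w(1-\gamma Z)$, where

$$Z=\lambda+2\phi+Ky+i(\phi'-R'Ky)+\mathcal O(1/K)=\mathcal O(1).$$

Update $\rho+i\theta$ by adding the principal logarithm of $1-\gamma Z$. Up to errors $\mathcal O(\gamma/K)$,

$$\rho^+-\rho=-\gamma(\lambda+2\phi+Ky),\qquad \theta^+-\theta=-\gamma(\phi'-R'Ky),$$

$$y^+=\big(1-\gamma K(1+R'^2)\big)y-\gamma(\lambda+2\phi-R'\phi').$$

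Since $1\le1+R'^2\le3$, for large $K$ we get

$$|y^+|\le(1-\gamma K)B/K+\gamma(B-1)+\mathcal O(\gamma/K)\le B/K .$$

Let $\Sigma$ be a primitive of $1+R'^2$, and put $z=\Sigma(\theta)+R'(\theta)y$. The terms in $Ky$ cancel in

$$z^+-z=(\theta^+-\theta)+R'(\rho^+-\rho)+\mathcal O(\gamma/K)=\gamma F(\theta,\lambda)+\mathcal O(\gamma/K).$$

Let $\vartheta=\Sigma^{-1}(z)$. For large $K$, both $|\vartheta-\theta|$ and $|\vartheta^+-\vartheta|$ are at most $\eta/2$. Moreover, $\vartheta^+-\vartheta\ge\gamma\eta/3$ whenever $F(\theta,\lambda)\ge2\eta$.

**No gate is crossed backward.** Suppose $\vartheta\ge x$ for a gate $x$. If $\vartheta\ge x+\eta/2$, then $\vartheta^+\ge x$. Otherwise $|\theta-x|\le\eta$, and (a) gives $\vartheta^+>\vartheta$. Thus $\vartheta_t\ge\vartheta_0-2\pi$. We also have, for large $K$,

$$\rho_t-\rho_0\ge a(\vartheta_t-\vartheta_0)-3. \tag{5}$$

It follows that $\|w^t\|\ge e^{-5}\|w^0\|$. Assumption 2 bounds every noise vector by $\sigma\sqrt n$. So if $w^0\in U$ and $\|w^0\|\ge e^5K\sigma\sqrt n$, the hypotheses of the one-step analysis hold at all times, by induction.

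**Every swing passes a gate.** Take $\bar\tau=7\pi/\eta$. Suppose that $\vartheta$ stays between two consecutive gates throughout a swing. There $R'$ has one sign, so (b) applies during one of the two blocks. That block increases $\vartheta$ by at least $\bar\tau\eta/3>2\pi$, a contradiction. After $J$ swings, therefore, $\vartheta_T-\vartheta_0\ge\pi(J-2)$, and (5) completes the proof. ∎

## Appendix B. Proofs of the Upper Bounds

**Proof of Lemma 1.** Write $w=w^t$, $\nabla=\nabla f_S(w)$, $\lambda=\lambda_t$ and $\mu=\mu_{t+1}$. The function $f_S+\frac\mu2\|\cdot\|^2$ is $(L+\mu)$-smooth. Hence

$$\mathbb E_tV_{t+1}\le V_t+\frac{\mu-\mu_t}2\|w\|^2-\gamma_tX-\frac{\varepsilon\gamma_t}2\|G^t\|^2+\frac{(L+\mu)\gamma_t^2\sigma^2}2,$$

where

$$\begin{aligned}X&=\langle\nabla+\mu w,G^t\rangle-\varepsilon\|G^t\|^2\\&=(1-\varepsilon)\|\nabla\|^2+(\mu+(1-2\varepsilon)\lambda)\langle\nabla,w\rangle+\lambda(\mu-\varepsilon\lambda)\|w\|^2 .\end{aligned}$$

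Use $\langle\nabla,w\rangle\ge-\delta\|\nabla\|\|w\|$ and minimize over $\|\nabla\|$. This gives $X\ge-\frac12\Psi_\varepsilon(\lambda,\mu)\|w\|^2$. Finally, $\frac{\mu_t}2\|w\|^2\le V_t$ because $f_S\ge0$. ∎

**Proof of Theorem 2(i).** Choose $\mu$ for which the integral in (3) is less than $\beta$. Put $\mu_t=\mu(t/N)$ and $\varepsilon=(L+\max\mu)\max b/N$. The sequence $D_t$ is $N$-periodic, and its sum over a period converges to that integral as $N\to\infty$. For large $N$ this sum is less than $\beta$. Iterating (1) gives $\mathbb EV_t\le(V_0+\mathcal O(t))\exp(\sum_{j<t}D_j)$, which proves the claim. ∎

**Proof of Theorem 3(i).** Take $\mu_t=\mu=\sqrt{\lambda_-\lambda_+}$. On $[\lambda_-,\lambda_+]$ we have $4\lambda\mu/(\lambda+\mu)^2\ge(\delta^*)^2>\delta^2$, so $\Psi_0(\lambda,\mu)<0$. Fix $\varepsilon\in(0,\frac12]$ with $\Psi_\varepsilon(\cdot,\mu)\le0$ on this interval, and let $\bar\gamma=\varepsilon/(L+\mu)$.

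Outside the ball, (1) holds with $D_t=0$, and $\|G^t\|^2\ge(1-\delta^2)\lambda_-^2\|w^t\|^2$. Inside the ball, $V_t$ is bounded, and Lemma 1 with $\delta=1$ gives $\mathbb E_tV_{t+1}\le V_t+\mathcal O(\gamma_t)$. Smoothness gives $V_t=\mathcal O(1+\|w^t\|^2)$. So in both cases $\mathbb E_tV_{t+1}\le(1-\gamma_t/C)V_t+C\gamma_t$ for some constant $C\ge\bar\gamma$. Hence $\mathbb EV_t\le\max\{V_0,C^2\}$. ∎

**Proof of Theorem 4(i).** Let $m=\delta^2c/(2(2-\delta^2))$ and $\mu_t=m/(\gamma(t+t_0))$. The function $x\mapsto\Psi_0(x,m)/m$ is convex and equals $p+1$ at both $x=0$ and $x=c$. Thus, for a small $\varepsilon=\varepsilon(c,\delta,q)$ and large $t_0$,

$$\Psi_\varepsilon(x,m)/m\le q+1\qquad\text{for }0\le x\le c(1+1/t_0).$$

For large $C$, we also have $\mu_t\le L$ and $\gamma(L+\mu_t)\le\varepsilon$. Since $\Psi_\varepsilon$ is homogeneous of degree two, taking $x=\gamma\lambda_t(t+t_0+1)$ gives $D_t\le q/(t+t_0+1)$. Iterating (1),

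$$\mathbb EV_t\le\Big(\frac{t+t_0}{t_0}\Big)^qV_0+L\gamma^2\sigma^2\sum_{j=1}^t\Big(\frac{t+t_0}{j+t_0}\Big)^q .$$

For $t\le2T$ this is $\mathcal O(Y)$, where $Y=(T/t_0)^q\Delta+L\gamma^2\sigma^2T$. Summing (1) over $T\le t<2T$ then gives $\gamma\sum\mathbb E\|G^t\|^2=\mathcal O(Y)$. On this range,

$$\|\nabla f_S(w^t)\|^2\le2\|G^t\|^2+4\lambda_t^2V_t/\mu_t=2\|G^t\|^2+\mathcal O\big(V_t/(\gamma T)\big),$$

and the claim follows. ∎

## Appendix C. Proofs of the Lower Bounds

We treat cyclic and vanishing decay together. Let $b,\ell$ be positive $C^1$ functions of period $P$, and let $k\in\{0,1\}$. A bar denotes the mean over a period. Define

$$H(\tau,m)=b\Big(\frac{\delta^2}2\big(e^m+\ell^2e^{-m}\big)-(2-\delta^2)\ell\Big)-k,\qquad \chi=\inf_m\overline{[m'+H(\cdot,m)]_+},$$

where $m$ ranges over $P$-periodic $C^1$ functions. For $P=1$ and $k=0$, the substitution $\mu=e^m$ shows that $\chi=\chi_\delta$.

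### C.1. Estimating the Exponent

**Lemma 2** *With $A=\overline{b\ell}$ and $Q=\big(\overline b\;\overline{b\ell^2}\big)^{1/2}$,*

$$\chi\ge\delta^2Q\exp\Big(-\frac P2\big(\chi+2(1-\delta^2)A+k\big)\Big)-(2-\delta^2)A-k .$$

*Proof.* Fix $m$ and let $I=\overline{[m'+H]_+}$. The AM–GM inequality gives $H\ge-2(1-\delta^2)b\ell-k$. Therefore

$$\max m-\min m\le P\,\overline{[m']_+}\le P\big(I+2(1-\delta^2)A+k\big).$$

By AM–GM again, $I\ge\overline H\ge\delta^2Qe^{-(\max m-\min m)/2}-(2-\delta^2)A-k$. Combine these bounds and let $I\downarrow\chi$. ∎

### C.2. A Growing Orbit from Duality

In the next lemma, $u$ and $v$ will be the rescaled radial and tangential components of the negative gradient, and $\phi$ will be the rescaled loss.

**Lemma 3** *If $0<\beta<\chi$, there are positive $P$-periodic $C^1$ functions $u,v,\phi$ such that, with $\Gamma:=2b(u-\ell)-k$,*

$$u<\delta\sqrt{u^2+v^2},\qquad \overline\Gamma>\beta,\qquad \phi'+\Gamma\phi=b(\ell u-u^2-v^2). \tag{6}$$

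*Proof.* **Step 1: a dual weight.** For a periodic function $x$ with values in $[0,1]$, let

$$\Phi(x)=\inf_m\overline{x\,(m'+H(\cdot,m))}.$$

We find a smooth $x$ with $0<x<1$ and $\Phi(x)>\beta$.

Let $\varrho$ be a smooth, even probability density with small support. The functional $\overline{(\varrho*x)(m'+H(\cdot,m))}$ is convex and continuous in $m\in C^1$. It is linear and weakly continuous in $x$ on the weakly compact convex set $\{0\le x\le1\}\subset L^2$. Sion's minimax theorem [14] therefore allows us to exchange supremum and infimum:

$$\sup_x\Phi(\varrho*x)=\inf_mI(m),\qquad I(m):=\overline{[\varrho*(m'+H(\cdot,m))]_+}.$$

Put $\tilde m=\varrho*m$ and $E=\frac{\delta^2}2b(e^{\tilde m}+\ell^2e^{-\tilde m})$. Jensen's inequality, with the positivity and uniform continuity of $b$ and $\ell$, gives

$$\varrho*(m'+H(\cdot,m))\ge\tilde m'+H(\cdot,\tilde m)-\omega(1+E).$$

Here $\omega$ is independent of $m$ and tends to zero as the support of $\varrho$ shrinks. Averaging this inequality, first with positive parts and then without, yields

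$$I(m)\ge\chi-\omega(1+\overline E),\qquad I(m)\ge(1-\omega)\overline E-2\overline{b\ell}-k-\omega .$$

If $I(m)\le\chi$, the second inequality bounds $\overline E$, and the first gives $I(m)\ge\chi-\mathcal O(\omega)$. So some smooth $x_0$ with values in $[0,1]$ has $\Phi(x_0)>\beta$. The functional $\Phi$ is concave and $\Phi(\frac12)$ is finite. Hence $x=(1-s)x_0+s/2$ works for small $s>0$.

**Step 2: a periodic solution.** With $H_m=\partial H/\partial m$, consider the scalar equation

$$(1-x)(m'+H)+H_m=x'/x. \tag{7}$$

In $(1-x)H+H_m$, the coefficient of $e^m$ is $\frac{\delta^2}2b(2-x)>0$, and that of $e^{-m}$ is $-\frac{\delta^2}2b\ell^2x<0$. Thus $m'<0$ for large $m$ and $m'>0$ for very negative $m$, uniformly in $\tau$. The period map sends a compact interval continuously into itself. A fixed point gives a periodic solution $m$.

**Step 3: the orbit.** Put

$$\mu=e^m,\qquad u=\frac{\delta^2(\ell+\mu)}2,\qquad \phi_0=\frac\mu{2x}-\frac\mu2>0 .$$

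Then $\Gamma=H+H_m$, and (7) becomes $\Gamma=x(m'+H)+x'/x-m'$. Averaging gives $\overline\Gamma\ge\Phi(x)>\beta$. Applying the second expression for $\Gamma$ to $\mu/(2x)$ and the first to $\mu/2$, we obtain

$$\phi_0'+\Gamma\phi_0=\frac\mu2(m'+H)-\frac\mu2(m'+H+H_m)=\frac{\delta^2b}4(\ell^2-\mu^2)=b\Big(\ell u-\frac{u^2}{\delta^2}\Big).$$

Since $\overline\Gamma\ne0$, the linear equation $\phi_1'+\Gamma\phi_1=-b$ has a periodic solution. For small $\eta>0$, the functions $v=\sqrt{(\delta^{-2}-1)u^2+\eta}$ and $\phi=\phi_0+\eta\phi_1$ are positive and satisfy (6). ∎

### C.3. Realizing the Orbit by a Smooth Loss

We use the following theorem of [2]. Suppose a family of triples $(w^t,g^t,f_t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfies, for all $j,t$,

$$\Big|f_t-f_j-\tfrac12\langle g^j+g^t,w^t-w^j\rangle\Big|\le\frac L4\|w^t-w^j\|^2-\frac1{4L}\|g^t-g^j\|^2. \tag{8}$$

Let $q_t(w)=f_t+\langle g^t,w-w^t\rangle+\frac L2\|w-w^t\|^2$, and let $\operatorname{conv}$ denote the convex envelope. Then

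$$f=\operatorname{conv}\Big(\inf_tq_t+\tfrac L2\|\cdot\|^2\Big)-\tfrac L2\|\cdot\|^2$$

has $L$-Lipschitz gradient, and $f(w^t)=f_t$ and $\nabla f(w^t)=g^t$ for all $t$. By this formula, any convex function lying below every $q_t$ also lies below $f$.

**Lemma 4** *Let $0<\beta<\chi$. There is $C$, depending only on $b,\ell,P,k,\delta,\beta$, with the following property. Let $\tau_t\uparrow\infty$ have nonincreasing increments $h_t=\tau_{t+1}-\tau_t\le1/C$. For $s_0>0$, put*

$$s_t=s_0e^{-k(\tau_t-\tau_0)},\qquad\gamma_t=h_tb(\tau_t)/s_t,\qquad\lambda_t=s_t\ell(\tau_t).$$

*Then some noiseless instance $f$ on $\mathbb R^3$, with $\|w^0\|=1$, satisfies Assumptions 1–3 with $L=Cs_0$, and*

$$f(w^t)\asymp s_t\|w^t\|^2,\qquad\|\nabla f(w^t)\|\asymp s_t\|w^t\|,\qquad s_t\|w^t\|^2\ge s_0e^{\beta(\tau_t-\tau_0)}/C .$$

*Implied constants have the same dependence as $C$. If $k=0$, then $f(w)\ge s_0\|w\|^2/C$ everywhere.*

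*Proof.* Take $u,v,\phi$ from Lemma 3. On these functions and on $b,\ell$, a subscript $t$ denotes the value at $\tau_t$.

**Trajectory.** Starting from $r_0=1$ and $\theta_0=0$, define

$$r_{t+1}=\big(1+h_tb_t(u_t-\ell_t)\big)r_t,\qquad\theta_{t+1}=\theta_t+h_tb_tv_t .$$

For $j<t$, comparison with a Riemann sum gives

$$\log\frac{s_tr_t^2}{s_jr_j^2}=\int_{\tau_j}^{\tau_t}\Gamma+\mathcal O\big(h_0(\tau_t-\tau_j)\big).$$

Since $\overline\Gamma>\beta$, for small $h_0$ we obtain

$$s_jr_j^2=\mathcal O\big(e^{-\beta(\tau_t-\tau_j)}s_tr_t^2\big),\qquad r_j=\mathcal O\big(e^{-\beta(\tau_t-\tau_j)/2}r_t\big). \tag{9}$$

Fix $\Theta$ such that $r_t\ge2r_j$ whenever $\tau_t-\tau_j\ge\Theta$. Let $\zeta$ be a smooth simple closed curve on the unit sphere of $\mathbb R^3$, parametrized by arc length, with length greater than $2\Theta\max(bv)$. Then $\|\zeta(\theta)-\zeta(\theta')\|\asymp|\theta-\theta'|$ for $|\theta-\theta'|\le\Theta\max(bv)$. Put

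$$w^t=r_t\zeta(\theta_t),\qquad d^t=w^{t+1}-w^t,\qquad g^t=(\alpha_tw^t-w^{t+1})/\gamma_t .$$

With $\zeta,\zeta'$ evaluated at $\theta_t$, Taylor expansion gives

$$d^t=h_tb_tr_t\big[(u_t-\ell_t)\zeta+v_t\zeta'+\mathcal O(h_t)\big],\qquad g^t=-s_tr_t\big[u_t\zeta+v_t\zeta'+\mathcal O(h_t)\big]. \tag{10}$$

The vectors $\zeta,\zeta'$ are orthonormal. For small $h_0$, it follows that $\|d^t\|\asymp h_tr_t$ and $\|g^t\|\asymp s_tr_t$. The first inequality in (6) is strict, so $|\langle g^t,w^t\rangle|\le\delta\|g^t\|\|w^t\|$. Since $h_{t+1}\le h_t$, (10) also gives $\|g^{t+1}-g^t\|=\mathcal O(s_tr_th_t)$.

**Chords and arcs.** By (9), $\sum_{i=j}^{t-1}\|d^i\|=\mathcal O(r_t\min\{\tau_t-\tau_j,1\})$. If $\tau_t-\tau_j\ge\Theta$, then $\|w^t-w^j\|\ge r_t/2$. Otherwise $r_j\asymp r_t$, and

$$\|w^t-w^j\|\ge\sqrt{r_jr_t}\,\|\zeta(\theta_t)-\zeta(\theta_j)\|\asymp r_t(\tau_t-\tau_j).$$

So there is a constant $K\ge1$ such that

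$$\sum_{i=j}^{t-1}\|d^i\|\le K\|w^t-w^j\|\qquad\text{for all }j<t. \tag{11}$$

**Loss values.** Define $f_0=s_0\phi(\tau_0)$ and $f_{t+1}=f_t+\langle g^t,d^t\rangle$. By (6) and (10), the sequences $f_t$ and $s_tr_t^2\phi(\tau_t)$ both have increments

$$h_ts_tr_t^2\big[b_t(\ell_tu_t-u_t^2-v_t^2)+\mathcal O(h_t)\big].$$

Here we used that $\phi'$ is Lipschitz, which follows from (6). By (9), the two sequences differ by $\mathcal O(h_0\sum_{j<t}h_js_jr_j^2)=\mathcal O(h_0s_tr_t^2)$. Hence $f_t\asymp s_tr_t^2$ for small $h_0$. Consequently, for some $M\asymp s_0$,

$$\|g^{t+1}-g^t\|\le M\|d^t\|,\qquad\|g^t\|^2\le Mf_t. \tag{12}$$

**Interpolation.** For $j\le i\le t$, (11) and (12) give

$$\|g^i-g^j\|+\|g^t-g^i\|\le MK\|w^t-w^j\|.$$

The left side of (8) equals $|\sum_{i=j}^{t-1}\langle g^i-\frac12(g^j+g^t),d^i\rangle|$, so it is at most $\frac12MK^2\|w^t-w^j\|^2$. For $L=4MK^2$, the right side is at least $(MK^2-M/16)\|w^t-w^j\|^2$. Thus (8) holds, and we obtain an interpolating loss $f$. By the definition of $g^t$, Algorithm 1 on $f$ follows the points $w^t$.

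Finally, Young's inequality and (12) give $q_t(w)\ge\frac34f_t+\frac L4\|w-w^t\|^2\ge0$, so $f\ge0$. If $k=0$, then $f_t\asymp s_0\|w^t\|^2$. In that case every $q_t$, and hence $f$, is at least $s_0\|w\|^2/C$. ∎

### C.4. Completing the Proofs

**Proof of Theorem 2(ii).** Apply Lemma 4 with $P=1$, $k=0$, $s_0=1$ and $\tau_t=t/N$. ∎

**Proof of Corollary 1.** Lemma 2 gives $\chi_1\ge Qe^{-\chi_1/2}-A\ge Q-A-Q\chi_1/2$. For constant $\mu$, the integrand in (3) is $b(\ell-\mu)^2/(2\mu)$, and the best constant gives the integral $Q-A$. By the equality case of Cauchy–Schwarz, $Q=A$ exactly when $\ell$ is constant. ∎

**Proof of Theorem 3(ii).** Take $b$ constant. If $\ell$ equals $\lambda_+$ on a fraction $1/(1+\kappa)$ of the period and $\lambda_-$ elsewhere, then $Q/A=(1+\kappa)/(2\sqrt\kappa)$. For this value, $\delta>\delta^*$ is equivalent to $\delta^2Q/A>2-\delta^2$. Smooth $\ell$ within $[\lambda_-,\lambda_+]$ while keeping this strict inequality.

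Decreasing $b$ sends $A$ to zero and leaves $Q/A$ unchanged. If $\chi_\delta=0$, Lemma 2 would give $\delta^2e^{-(1-\delta^2)A}Q/A\le2-\delta^2$, which fails for small $b$. ∎

**Proof of Theorem 4(ii).** Take $b=1$ and $k=1$. If $\ell$ equals $c$ on a fraction $\delta^4/(4(2-\delta^2)^2)$ of the period and zero elsewhere, then $\delta^2Q-(2-\delta^2)A-1=p$. Choose a smooth approximation with values in $(0,c]$ for which this expression exceeds $q$. Shrinking the period leaves $A$ and $Q$ unchanged. So for small $P$, Lemma 2 rules out $\chi\le q$.

Let $\tau_0=\log t_0$ and $\tau_{t+1}=\tau_t+e^{-\tau_t}$. Since $1+h\le e^h\le1+2h$ on $[0,1]$,

$$t+t_0\le e^{\tau_t}\le2t+t_0 .$$

Apply Lemma 4 with $\beta=q$ and $s_t=e^{-\tau_t}/\gamma$. Then $\gamma_t=\gamma$, and $1-\alpha_t=e^{-\tau_t}\ell(\tau_t)$ obeys (4). For large $C$, the condition $t_0\ge C/(\gamma L)$ makes $h_0=1/t_0$ small enough and the smoothness constant at most $L$.

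We have $\Delta\asymp s_0$, and $s_T\asymp1/(\gamma T)$ for $T\ge t_0$. Hence $f(w^T)$ and $\gamma T\|\nabla f(w^T)\|^2$ are both of order $s_T\|w^T\|^2$, which is at least a constant times $(T/t_0)^q\Delta$. ∎
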